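\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\del}{\bm{\delta}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
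\newcommand{\cT}{\mathcal{T}}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Sharp Cost of Convex Confidence Sets in Resilient Estimation with a Measurement Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the estimation of $n$ state variables from $m$ noisy channels, $k$ of which are controlled by an attacker, when an auxiliary model supplies a Gaussian prediction of the measurements. An established approach replaces the noise and the prediction error by convex sets of prescribed probability and minimizes the $\ell_1$-norm of the residual over these sets. We ask how close its error guarantee can come to the minimax error of the same system when the sets are chosen as well as possible. The customary likelihood ellipsoids can lose a factor of order $\sqrt m$.

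For systems with the robust nullspace property and a symmetric convex state constraint, we determine the worst-case loss up to constants. It is $\log m/\sqrt{\log\log m}$ for the Euclidean state error and $(\log m)^{3/2}/\log\log m$ for general norms. The lower bounds apply to every estimator whose guarantee rests on membership in convex sets. They come from an example in which a loss caused by the attack and a loss caused by the prior multiply. Under the plain nullspace property, the loss can be polynomial for every choice of sets.
\end{abstract}

\begin{IEEEkeywords}
Resilient estimation, Auxiliary models, Set membership, Minimax error.
\end{IEEEkeywords}

\section{Notation}
Vectors are bold and sets are calligraphic. We write $[b]=\{1,\dots,b\}$. The restriction of $\vv$ to an index set $\cT$ is $\vv_\cT$, and $\norm{\vv}_0$ counts its nonzero entries. The matrix $H\in\R^{m\times n}$ has full column rank, and the columns of $Q_2$ are an orthonormal basis of the orthogonal complement of its range $\mathcal R(H)$. The letter $\g$, with or without a subscript, denotes a standard Gaussian vector. A random vector $\s$ is \emph{$K$-subgaussian} if $\E\exp(\ip{\s}{\vv}^2/K^2)\le2$ for all unit vectors $\vv$. The least such $K$ is a norm in $\s$.

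State errors are measured in a norm $\norm{\cdot}$ on $\R^n$. We put $\alpha=1/2$ if this norm comes from an inner product, and $\alpha=1$ otherwise. Logarithms are natural. The positive constants $C$ and $c_0$ are absolute and $C_\tau$ depends only on $\tau$. All three may change from line to line.

\section{Introduction}
The state estimator of a power grid or another cyber-physical system has to work when some of its sensors report false data \cite{liu}. If few sensors are compromised, the attack is a sparse vector and $\ell_1$-minimization can remove it \cite{ct,fawzi}. Anubi, Konstantinou and Roberts \cite{akr} add a second source of information, a data-driven Gaussian prediction of the measurements. Their estimator constrains the prediction error to a convex set $\cY$ and the noise to a convex set $\cE$. The only requirement on these sets is that each has probability at least $\tau$. The authors then take $\chi^2$ ellipsoids and bound the error whenever the truth is feasible.

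This leaves a design question. \emph{If $\cY$ and $\cE$ are chosen optimally for the system at hand, how does the resulting guarantee compare with the error of the best estimator of any kind?} The choice matters, since the ellipsoids lose a factor of order $\sqrt m$ even for one state variable (Remark~\ref{r:ell}).

The closest earlier work is on the relation between deterministic and statistical recovery. Donoho \cite{donoho} showed that they agree up to constants for one linear functional. The polyhedral estimates of Juditsky and Nemirovski \cite{jn} use a designed polytope as the noise set. They are near-minimax when the signal set and the dual unit ball of the loss are spectratopes, a class that includes intersections of concentric ellipsoids. Bekri, Juditsky and Nemirovski \cite{bjn} allow bounded or sparse contamination, for signal sets in the subclass of ellitopes. Neykov \cite{neykov} characterizes the minimax rate over arbitrary convex sets, for direct observations, Euclidean loss and no attacks. For sparse corruption, Cand\`es and Randall \cite{cr} analyze $\ell_1$ decoding with two particular noise sets. Dalalyan and Thompson \cite{dt} obtain near-optimal rates for sparse regression under regularity conditions on the design. To our knowledge, none of this work gives a system-by-system comparison under attacks for general convex constraints, or the order of the unavoidable loss.

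We determine that order. Under the robust nullspace property, suitable sets bring the guarantee within a factor of order
\begin{align}\label{e:rate}
\sqrt{\log m}\left(1+\frac{\log n}{\log\log m}\right)^{\alpha}
\end{align}
of the minimax error (Theorem~\ref{t:upper}). For every large $m$ and every $n\le m^{1/8}$, there is a system on which no convex sets do better (Theorem~\ref{t:lower}). The first factor in \eqref{e:rate} is related to a familiar gap in robust statistics, between errors $\epsilon$ and $\epsilon\sqrt{\log(1/\epsilon)}$ at corruption level $\epsilon$ \cite{dk}. Our example makes the estimator pay this factor at about $\log n/\log\log m$ scales at once, out of a single attack budget.

Section~\ref{s:back} collects definitions and known tools. Section~\ref{s:main} contains the main results, and Section~\ref{s:ex} constructs the extremal system. Section~\ref{s:conc} lists what remains open.

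\section{Background}\label{s:back}
Scale each channel to have unit noise variance. The data are
\begin{align}\label{e:model}
\y=H\x+\e+\eps,\qquad \bm\mu=H\x+\bm\nu,
\end{align}
where $\eps\sim\mathcal N(0,I)$ and $\bm\nu\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Thus we read the measurement prior of \cite{akr} as a prediction $\bm\mu$ with Gaussian error. The state lies in a known closed convex set $\cX=-\cX$, which may be $\R^n$.

Fix $1\le k\le m$. An \emph{attack} is a random vector $\e$ with $\norm{\e}_0\le k$ such that $(\e,\eps)$ is independent of $\bm\nu$. It may depend on $\x$ and $\eps$ in any way. The estimator under study is
\begin{align}\label{e:prog}
\begin{array}{ll}
\text{Minimize:}&\norm{\y-H\hat\x-\hat\eps}_1\\
\text{Subject to:}&\hat\x\in\cX,\quad\bm\mu-H\hat\x\in\cY,\quad\hat\eps\in\cE.
\end{array}
\end{align}

\begin{definition}
Fix $\tau\in[1/2,1)$. Compact convex sets $\cY,\cE$ are \emph{admissible} if $\Prob(\bm\nu\in\cY)\ge\tau$ and $\Prob(\eps\in\cE)\ge\tau$. Their \emph{guaranteed error} $\Delta(\cY,\cE)$ is the supremum of $\norm{\hat\x-\x}$ over $\x\in\cX$, $\bm\nu\in\cY$, $\eps\in\cE$, $\norm{\e}_0\le k$ and all minimizers of \eqref{e:prog}.

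The \emph{minimax error} $r^*$ is the infimum of those $r$ for which some estimator, possibly randomized, satisfies $\Prob(\norm{\hat\x-\x}>r)\le1/10$ for all $\x\in\cX$ and all attacks.
\end{definition}

\begin{remark}\label{r:ell}
Let $H=\mathbf 1$, $\Sigma=I$ and $\cX=\R$. Averaging $\bm\mu$ gives $r^*\le2/\sqrt m$. The $\chi^2$ ellipsoids are balls that contain $\pm\frac12\mathbf 1$. Hence the data $\y=\bm\mu=\frac12\mathbf 1$ are consistent with both $x=0$ and $x=1$, and $\Delta\ge1/2\ge\sqrt m\,r^*/4$.
\end{remark}

\subsection{NSP-based results}
\begin{definition}[Robust nullspace property \cite{fr}]
For $0<\gamma<1$, we write $H\in\textsf{RNSP}(k,\gamma,\kappa)$ if
\begin{align}\label{e:rnsp}
\norm{\vv_\cT}_1\le\gamma\norm{\vv_{\cT^c}}_1+\kappa\sqrt k\norm{Q_2^\top\vv}_2
\end{align}
for all $\vv\in\R^m$ and $\abs\cT=k$.
\end{definition}

If $Q_2^\top$ has restricted isometry constant $\delta_{2k}<4/\sqrt{41}$, then \eqref{e:rnsp} holds with $\gamma,\kappa$ depending only on $\delta_{2k}$ \cite[Thm.~6.13]{fr}. The \emph{subspace property} assumed in \cite{akr} is \eqref{e:rnsp} for $\vv\in\mathcal R(H)$ only. Projecting $\vv$ onto $\mathcal R(H)$ shows that it implies \eqref{e:rnsp} with $\kappa=\sqrt{m/k}$. We use the standard dual form.

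\begin{proposition}\label{p:dual}
$H\in\textsf{RNSP}(k,\gamma,\kappa)$ if and only if, for every $\abs\cT=k$ and $\s\in\{\pm1\}^\cT$, there is $\dd\perp\mathcal R(H)$ with $\dd_\cT=\s$, $\norm{\dd_{\cT^c}}_\infty\le\gamma$ and $\norm\dd_2\le\kappa\sqrt k$.
\end{proposition}
\begin{proof}
Inequality \eqref{e:rnsp} says that each functional $\ip{\s}{\vv_\cT}$ is dominated by the sum of two seminorms. By the Hahn--Banach theorem, this holds exactly when it is a sum of two functionals dominated by the respective seminorms. The second of these is $\dd$.
\end{proof}

\subsection{Subgaussian results}
The next statement is a consequence of Talagrand's majorizing measure theorem \cite{tal}; compare \cite[Lemma~3]{dgln}.

\begin{proposition}\label{p:tal}
Let $\cC$ be a symmetric convex body with $\Prob(\g\in\cC)\ge1/2$, and let $\norm\cdot_\cC$ be its gauge. Every $K$-subgaussian $\s$ satisfies $\E\norm\s_\cC\le CK$.
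\end{proposition}

We also need two standard facts about mutual information $I$. Suppose that
\begin{align}\label{e:mgf}
\E\exp\ip{\bm\xi}{\s}\le\exp(\norm{\bm\xi}_2^2/2)\quad\text{for all }\bm\xi.
\end{align}
Then for any observation $\oo$, and for $\g$ independent of $\s$,
\begin{align}
\E\norm{\E[\s|\oo]}_2^2&\le2I(\s;\oo),\label{e:dv}\\
2I(\s;\s/\lambda+\g)&\le\E\norm\s_2^2/\lambda^2.\label{e:cap}
\end{align}
The first is the Donsker--Varadhan inequality with $\bm\xi=\E[\s|\oo]$, as in \cite{rz}. The second follows by comparing the output law with that of $\g$.

\section{Resilient Estimation with Optimal Confidence Sets}\label{s:main}
We first show that sparse attacks can imitate a convex family of perturbations. For $\uu=(\x,\w)\in\R^n\times\R^m$, put $\norm\uu=\norm\x$ and
\begin{align*}
\cK&=\cX\times\{\w:\norm\w_1\le k/10\},\\
A\uu&=(H\x+\w,\ \Sigma^{-1/2}H\x).
\end{align*}

\begin{lemma}\label{l:relax}
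Let $r>r^*$.

(a) If $\uu\in\cK$ and $\norm{A\uu}_2\le1$, then $\norm\uu\le2r$.

(b) Some randomized estimator based on $A\uu+\g$ satisfies $\E\norm{\hat\x-\x}^2\le Cr^2$ for all $\uu=(\x,\w)\in\cK$.
\end{lemma}
\begin{proof}
The laws $\mathcal N(w_i,1)$ and $\mathcal N(0,1)$ are within $0.4\abs{w_i}$ in total variation. Coupling them independently in each channel gives $\w+\g=\eps+\e$ with $\E\norm\e_0\le0.04k$. Replace $\e$ by zero when $\norm\e_0>k$, an event of probability at most $0.04$. The result is an attack. So an estimator that achieves $r$ in \eqref{e:model}, applied to $A\uu+\g$, has error at most $r$ with probability at least $3/4$.

If (a) failed, this estimator would show that $\g$ and $A\uu+\g$ are at total variation distance at least $1/2$. Their distance is at most $0.4$.

For (b) we combine the median trick \cite{ny} with Lepski's rule \cite{lepski}. For each $N\ge1$, append $N-1$ fresh Gaussian vectors to the observation and mix them by an orthogonal matrix with constant first column. This gives $N$ independent copies of $A\uu/\sqrt N+\g$. Since $\uu/\sqrt N\in\cK$, we obtain $N$ independent estimates, each within $r\sqrt N$ of $\x$ with probability at least $3/4$. Let $\x_N$ be one that is within $2r\sqrt N$ of a majority of them, or zero if there is none. By Hoeffding's inequality, $\norm{\x_N-\x}\le3r\sqrt N$ except with probability $\exp(-N/8)$.

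Let $N_0$ be the least index from which this bound always holds. Then $\E N_0\le C$. Output $\x_N$ for the least $N$ such that $\norm{\x_N-\x_{N'}}\le6r\sqrt{N'}$ for all $N'\ge N$. This $N$ is at most $N_0$, so the error is at most $9r\sqrt{N_0}$.
\end{proof}

\begin{lemma}\label{l:chain}
Let $\lambda\ge2$ and $r>r^*$. Let $\uu$ be a random point of $\lambda\cK$ with $\norm\uu=R$ almost surely, such that $A\uu$ satisfies \eqref{e:mgf}. Then
\begin{align*}
R\le R_0\triangleq C\lambda\left(1+\frac{\log n}{\log\lambda}\right)^\alpha r.
\end{align*}
\end{lemma}
\begin{proof}
Conditional expectations preserve both membership in $\lambda\cK$ and \eqref{e:mgf}. Partition the sphere $\norm\x=R$ into at most $9^n$ cells of diameter at most $R/2$. Let $\uu_0$ be the conditional mean of $\uu$ given the cell. Then $\norm{\uu_0}\ge R/2$, and \eqref{e:dv} gives $\E\norm{A\uu_0}_2^2\le5n$. With fresh Gaussian vectors, define
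\begin{align*}
\oo_j=A\uu_j/\lambda+\g_j,\qquad\uu_{j+1}=\E[\uu_j|\oo_j].
\end{align*}
By \eqref{e:dv} and \eqref{e:cap}, $\E\norm{A\uu_{j+1}}_2^2\le\lambda^{-2}\E\norm{A\uu_j}_2^2$. Hence $\E\norm{A\uu_{j_*}}_2^2\le1$ at $j_*=\lceil\log(5n)/(2\log\lambda)\rceil$. Rescaling in Lemma~\ref{l:relax}(a) gives $\norm{\uu_{j_*}}\le2r\max(\lambda,\norm{A\uu_{j_*}}_2)$, so $\E\norm{\uu_{j_*}}^2\le C\lambda^2r^2$.

By Lemma~\ref{l:relax}(b), $\lambda\hat\x(\oo_j)$ estimates the state part of $\uu_j$ with mean square error at most $C\lambda^2r^2$. By Jensen's inequality, it is as close to the state part of $\uu_{j+1}$. Therefore
\begin{align*}
\E\norm{\uu_j-\uu_{j+1}}^2\le C\lambda^2r^2.
\end{align*}
The triangle inequality gives $R\le C\lambda(j_*+1)r$. For an inner product norm, the left side equals $\E\norm{\uu_j}^2-\E\norm{\uu_{j+1}}^2$. Summing then gives $R^2\le C\lambda^2(j_*+1)r^2$.
\end{proof}

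We can now state the first main result.

\begin{theorem}\label{t:upper}
Let $H\in\textsf{RNSP}(k,\gamma,\kappa)$ and put
\begin{align*}
\ell=\sqrt{1+\log(m/k)},\qquad\lambda=2+\frac{\kappa\ell}{1-\gamma}.
\end{align*}
For every $\Sigma$, $\cX$ and norm, there are admissible sets with
\begin{align}\label{e:upper}
\Delta(\cY,\cE)\le C_\tau\,\lambda\left(1+\frac{\log n}{\log\lambda}\right)^\alpha r^*.
\end{align}
\end{theorem}

\begin{remark}
Up to constants, the factor in \eqref{e:upper} increases with $\lambda$. For fixed $\gamma$ and $\kappa$, it is therefore at most of the order \eqref{e:rate}. It does not involve the condition number of $H$ or $\Sigma$.
\end{remark}

\begin{remark}
The guarantee $\Delta$ holds with probability at least $\tau^2$ even if the attacker knows $\bm\mu$, whereas $r^*$ assumes that the attacker does not. So \eqref{e:upper} also bounds the benefit of keeping the auxiliary prediction secret, one of the protections suggested in \cite{akr}.
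\end{remark}

\begin{proof}
We may assume $\cX\ne\{0\}$. Then $r^*>0$ by Lemma~\ref{l:relax}(a). Take $r=2r^*$, $R=2R_0$ and $\theta=(1-\tau)/3$.

\emph{Step 1: a separating function.} This step follows the minimax argument of Dadush, Garg, Lovett and Nikolov \cite{dgln}. The set $\mathcal B=\{\uu\in\lambda\cK:\norm\uu=R\}$ is compact and symmetric. If it is empty, then $\cX$ has diameter at most $2R$ and any admissible sets will do. Otherwise put
\begin{align*}
F_{\bm\xi}(\s)=\exp(-\norm{\bm\xi}_2^2/2)\cosh\ip{\bm\xi}{\s}.
\end{align*}
Every law on $\mathcal B$ has $\E F_{\bm\xi}(A\uu)>1$ for some $\bm\xi$, since its symmetrization would otherwise contradict Lemma~\ref{l:chain}. By weak compactness, finitely many $\bm\xi$ suffice for all laws. The minimax theorem gives a convex combination $F$ of these functions with $F>1$ on $A\mathcal B$. Also $\E F(\g)=1$.

The function $f=F-F(0)$ is even, convex and nonnegative. On $A\mathcal B$ it exceeds $\bar f\triangleq\E f(\g)$, which is positive. Let $\cC=\{f\le\bar f/\theta\}$. Then
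\begin{align}\label{e:sep}
\uu\in\lambda\cK,\quad A\uu\in\cC\quad\Longrightarrow\quad\norm\uu<R/\theta.
\end{align}
Otherwise $\uu'=R\uu/\norm\uu$ would lie in $\mathcal B$ and satisfy $f(A\uu')\le\theta f(A\uu)\le\bar f$.

\emph{Step 2: the sets.} Define
\begin{align*}
\cE_1=\{\eps:(\eps,0)\in\cC\},\quad
\cY_1=\{\bm\nu:(0,\Sigma^{-1/2}\bm\nu)\in\cC\}.
\end{align*}
By the inequalities of Jensen and Markov, each has probability at least $1-\theta$. Fix one vector $\dd$ from Proposition~\ref{p:dual} for each pair $(\cT,\s)$. There are at most $\exp(2k\ell^2)$ pairs. By a union bound, there is $a\ge1$ depending only on $\tau$ such that
\begin{align*}
\cE_2=\{\eps:\abs{\ip{\dd}{\eps}}\le a\kappa k\ell\text{ for all these }\dd\}
\end{align*}
has probability at least $1-\theta$. Let $\cY$ and $\cE$ be the intersections of $\cY_1$ and $\cE_1\cap\cE_2$ with a large centered ball. These sets are symmetric and admissible.

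\emph{Step 3: the error.} Suppose that the truth is feasible. Put $\h=\hat\x-\x$, $\bm\zeta=\hat\eps-\eps$ and $\w=H\h+\bm\zeta$. Then $\h\in2\cX$, $H\h\in2\cY$ and $\bm\zeta\in2\cE$.

Let $\cT$ be a set of size $k$ containing the support of $\e$. Optimality gives $\norm{\e-\w}_1\le\norm\e_1$, and hence $\norm{\w_{\cT^c}}_1\le\norm{\w_\cT}_1$. With $\dd$ matched to the signs of $\w_\cT$,
\begin{align*}
(1-\gamma)\norm{\w_\cT}_1\le\ip{\dd}{\w}=\ip{\dd}{\bm\zeta}\le2a\kappa k\ell.
\end{align*}
Thus $\norm\w_1\le4a\lambda k$. Moreover,
\begin{align*}
A(\h,-\w)=(-\bm\zeta,0)+(0,\Sigma^{-1/2}H\h)\in4\cC.
\end{align*}
So \eqref{e:sep} applies to $(\h,-\w)/(40a)$ and gives $\norm\h\le40aR/\theta$.
\end{proof}

The second main result shows that the order \eqref{e:rate} is exact, including the iterated logarithm.

\begin{theorem}\label{t:lower}
For every sufficiently large $m$ and every $1\le n\le m^{1/8}$, there are $k$, a matrix $H\in\textsf{RNSP}(k,\frac12,2)$, a diagonal $\Sigma$ and a symmetric polytope $\cX$ such that all admissible sets satisfy
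\begin{align*}
\Delta(\cY,\cE)\ge c_0\sqrt{\log m}\left(1+\frac{\log n}{\log\log m}\right)^{1/2}r^*
\end{align*}
in the norm $\norm\cdot_2$. For a second norm on the same system, the bound holds with exponent $1$ in place of $1/2$.
\end{theorem}

The proof occupies Section~\ref{s:ex}. It uses the following lemma, which exhibits two consistent states with identical data. The lower bound therefore also holds for the $\ell_0$ and re-weighted $\ell_1$ versions of \eqref{e:prog}, and for any other decoder.

\begin{lemma}\label{l:conf}
Let $(\h,\e)$ be random, with $\h\in\cX$ and $\norm\h\ge R$ almost surely and $\Prob(\norm\e_0\le2k)\ge1/2$. Suppose that $H\h-\e$ and $\Sigma^{-1/2}H\h$ are $K$-subgaussian, where $K\ge1$. Then $\Delta(\cY,\cE)\ge c_0R/K$ for all admissible sets.
\end{lemma}
\begin{proof}
Gaussian measure is even and log-concave, so $(\cE-\cE)/2$ and $(\cY-\cY)/2$ have probability at least $1/2$. Let $D=CK\ge1$ with $C$ large. By Proposition~\ref{p:tal} and Markov's inequality, some realization has $\norm\e_0\le2k$ and
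\begin{align*}
(H\h-\e)/D=\eps_0-\eps_1,\qquad H\h/D=\bm\nu_0-\bm\nu_1,
\end{align*}
with $\eps_i\in\cE$ and $\bm\nu_i\in\cY$. Write $\e/D=\e_0-\e_1$ with $\norm{\e_i}_0\le k$. The scenarios $(0,\e_0,\eps_0,\bm\nu_0)$ and $(\h/D,\e_1,\eps_1,\bm\nu_1)$ produce the same data. Any estimate is at least $R/(2D)$ away from one of the two states.
\end{proof}

Under the subspace property alone, with $\gamma$ fixed, Theorem~\ref{t:upper} gives a factor $O(\sqrt{m\log m})$. A power of $m$ is then unavoidable. The proof uses the idea of list decoding with side information \cite{guru}.

\begin{proposition}\label{p:nsp}
For infinitely many $m$, there is a system with the subspace property for $\gamma=1/2$ on which all admissible sets have $\Delta\ge c_0m^{1/4}r^*$ in the norm $\norm\cdot_2$.
\end{proposition}
\begin{proof}
Let $k$ be a large constant multiple of $n$. Gaussian matrices provide $B\in\R^{2k\times n}$ with $\norm{B\h}_2\le C\sqrt k\norm\h_2$ and $\norm{(B\h)_\cT}_2\ge c_0\sqrt k\norm\h_2$ for all $\h$ and all $\abs\cT\ge k/3$ \cite{wang}. Let $H$ consist of $B$ followed by $8k$ copies of $B/(2k)$, so that $m$ is of order $n^2$. Take $\Sigma=kI$ and $\cX=\R^n$. We have $\norm{H\h}_1=5\norm{B\h}_1$, and any $k$ entries carry at most $\frac32\norm{B\h}_1$. This gives the subspace property. Lemma~\ref{l:conf}, with $\h$ uniform on $\{\pm1\}^n$ and $\e=(B\h,0)$, gives $\Delta\ge c_0\sqrt n$.

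Call a state plausible if its residual has Euclidean norm at most $10\sqrt k$ on some $k$ of the first $2k$ channels. The truth is plausible with probability at least $0.98$. Among three such sets of channels, two share at least $k/3$ elements. Hence the plausible states lie in two balls of radius $C$, whose centers $\x_1,\x_2$ are computed from $\y$. Output the center with the smaller $\norm{H\x_i-\bm\mu}_2$. If $\x$ is in the first ball and $\x_2\ne\x_1$ is chosen, then
\begin{align*}
\norm{H(\x_2-\x_1)}_2\le2\norm{H(\x-\x_1)}_2+2\abs{\ip{\bm\nu}{\vv}},
\end{align*}
where $\vv$ is the unit vector along $H(\x_2-\x_1)$. Given $\y$, the inner product is $\mathcal N(0,k)$. All singular values of $H$ are of order $\sqrt k$, so $r^*\le C$.
\end{proof}

\section{Extremal Example: Repeated Sensors with a Hierarchical Prior}\label{s:ex}
The states in this example are signed mixtures of paths in a tree. A single random path is subgaussian, so convex sets cannot exclude it. A nonlinear estimator can nevertheless locate a node from the excess variance that its children cause in the prediction. It misses a node only when the node's weight scatters among many children.

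The difficulty is to bound the total weight that is missed. The tree has far more leaves than there are sensors, so their weights cannot be measured individually. We let the sensors measure a short hash of the path, and show that this is enough to charge the missed weight to the attack budget.

\subsection{Setup}
Let $m$ be large and put
\begin{gather*}
\Lambda=\lceil\log m\rceil,\quad t=\Lambda^{-4},\quad\eta=\Lambda^{-12},\\
q=\Lambda^{13},\quad b=\Lambda^{100},\quad N=\lfloor m^{1/8}\rfloor,\\
M=N^6,\quad k=N^5,\quad L=\sqrt{\log N}/120.
\end{gather*}
Let $J\ge0$ be the largest integer with $(2qb)^J+\frac12\sum_{j=1}^J(2qb)^j\le n$. Then $J,L\le\Lambda$, and $J+1$ is of order $1+\log n/\log\log m$.

Let $\mathcal A=\{\pm1,\dots,\pm q\}$. For a word $z\in\mathcal A^d$, let $\bm\psi(z)\in\R^{[d]\times[q]}$ have the entry $\operatorname{sgn}z(i)$ at $(i,\abs{z(i)})$ for each $i$, and zeros elsewhere.

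\begin{lemma}\label{l:code}
For $d=b^j$ with $j\ge1$, there is a code $\mathcal Z_j\subset\mathcal A^d$ of size $Z=\lceil\exp(\eta d)\rceil$ with two properties. Distinct words agree in absolute value in at most $\eta d$ positions. For $z$ uniform on $\mathcal Z_j$, the vector $\bm\psi(z)$ is $4\Lambda^{13}$-subgaussian.
\end{lemma}
\begin{proof}
Draw $Z$ independent uniform words. A given pair violates the first property with probability at most $(3/(\eta q))^{\eta d}\le\exp(-3\eta d)$. A union bound covers all pairs.

Fix a unit vector $\vv$. Given the absolute values of a uniform word, $\xi=\ip{\vv}{\bm\psi(z)}$ is a Rademacher sum of variance at most one. Hence $\E\exp(\xi^2/4)\le\sqrt2$. Put $\rho=\Lambda^{26}$ and $V=\exp(\xi^2/(4\rho))$, so that $\E V\le\E V^\rho\le\sqrt2$. By symmetrization and Khintchine's inequality, the average of $V$ over the code is within $3\sqrt{\rho/Z}$ of $\E V$ in the $L^\rho$ norm. It therefore exceeds $2$ with probability at most
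\begin{align*}
(6\sqrt{\rho/Z})^\rho\le Z^{-\rho/4}\le\exp(-\Lambda^{14}d/4).
\end{align*}
A union bound covers a $\frac12$-net of the sphere with $5^{qd}$ points. The subgaussian constant in the direction $\vv$ is a seminorm in $\vv$. It is at most $2\sqrt\rho$ on the net, and so at most $4\sqrt\rho$ on the sphere.
\end{proof}

Index the positions of $\mathcal Z_j$ by $[b]^j$. A \emph{node} of level $j$ is a sequence $c=(z_1,\dots,z_j)$ with $z_i\in\mathcal Z_i$. Its parent $c^-$ omits the last word. Nodes of level $J$ are \emph{leaves}, and $l_j$ is the level-$j$ ancestor of a leaf $l$. For $\omega\in[b]^i$ with $i\ge j$, the \emph{trace} of $c$ is
\begin{align*}
c(\omega)=\big(z_1(\omega_1),\dots,z_j(\omega_1,\dots,\omega_j)\big)\in\mathcal A^j.
\end{align*}
Distinct nodes of one level have equal traces for at most a fraction $\eta$ of the $\omega$.

The state has blocks $\x_0,\dots,\x_J$, and a padding block that brings its dimension to $n$. Block $0$ is indexed by $[b]^J\times\mathcal A^J$. Block $j\ge1$ is indexed by $[b]^j\times\mathcal A^{j-1}\times[q]$. For a leaf $l$ and a node $c$ of level $j\ge1$, define vectors in these blocks by
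\begin{align*}
\ph_0(l)_{\omega,\chi}&=b^{-J}\,\mathbf 1\{\chi=l(\omega)\},\\
\ph(c)_{\omega,\chi,s}&=b^{-j/2}\,\mathbf 1\{\chi=c^-(\omega)\}\,\bm\psi(z_j)_{\omega,s}.
\end{align*}
For $1\le j<J$, let $P_c$ be the projection of block $j+1$ onto the $qb^{j+1}$ coordinates $(\omega,c(\omega),s)$. The definitions and Lemma~\ref{l:code} give two facts.
\begin{itemize}
\item[(F1)] Each $\ph(c)$ is a unit vector. Distinct nodes of one level satisfy $\abs{\ip{\ph(c)}{\ph(c')}}\le\eta$.
\item[(F2)] If $c'$ is a child of $c$, then $P_c\ph(c')=\ph(c')$. Every other $c'$ of level $j+1$ has $\norm{P_c\ph(c')}_2\le\sqrt\eta$.
\end{itemize}
The state constraint is
\begin{align*}
\cX&=L\operatorname{conv}\{\pm\mathbf a(l):l\text{ a leaf}\},\\
\mathbf a(l)&=(\ph_0(l),\ph(l_1),\dots,\ph(l_J),0).
\end{align*}
The second norm in Theorem~\ref{t:lower}, written $\norm\x_+$, is the sum of the Euclidean norms of the blocks. It dominates $\norm\x_2$, and
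\begin{align}\label{e:size}
\norm{\mathbf a(l)}_2^2\ge\tfrac12(J+1),\qquad\norm{\mathbf a(l)}_+\ge\tfrac12(J+1).
\end{align}

Each state variable has $M$ sensors of its own. Their gain is $\beta=12/N$ in block $0$ and $\beta'=\Lambda^{-2}M^{-1/2}$ elsewhere. The remaining $m-nM$ rows of $H$ are zero.

Given $\cT$ and $\s$, extend $\s$ by a constant within each group of $M$ sensors so that the group sums to zero, and by zero on the remaining rows. The new entries have size at most $k/(M-k)\le1/2$, and their squares sum to at most $k$. By Proposition~\ref{p:dual}, $H\in\textsf{RNSP}(k,\frac12,2)$.

\subsection{Auxiliary model}
Put $\sigma_j=\Lambda^{16}b^{-j/2}$. The diagonal matrix $\Sigma$ has entries $M\beta'^2\sigma_j^2$ on the channels of block $j$, for $1\le j\le J$, and $M\Lambda^2$ on all other channels. Averaging $\bm\mu/\beta'$ within each group gives
\begin{align*}
\bar{\bm\mu}_j=\x_j+\sigma_j\g_j,\qquad1\le j\le J.
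\end{align*}
The vectors $\g_j$ are independent of each other and of $\y$.

\subsection{Solution Algorithm}
Algorithm~\ref{a:est} is the estimator that bounds $r^*$.

\begin{algorithm}[htbp]
\caption{A nonlinear estimator for the example}\label{a:est}
\begin{algorithmic}[1]
\State Estimate each variable of block $0$ by the median of its sensors, divided by $\beta$.
\State Choose $\tilde\x\in\cX$ whose block $0$ is nearest to these estimates in the $\ell_1$-norm.
\State Put $\oo_j=\bar{\bm\mu}_j-\tilde\x_j$ for $1\le j\le J$.
\State Flag a node $c$ of level $1\le j<J$ if
\Statex \quad $S(c)\triangleq\norm{P_c\oo_{j+1}}_2^2-qb^{j+1}\sigma_{j+1}^2\ge t^2/4$.
\State Let $\Pi_j$ project orthogonally onto the span of the $\ph(c)$ with $c$ flagged at level $j$. In particular, $\Pi_J=0$.
\State Return $\tilde\x$ with $\Pi_j\oo_j$ added to block $j$, $1\le j\le J$.
\end{algorithmic}
\end{algorithm}

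By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2N\exp(-2N^2)$, the empirical distribution function of the noise in every group is uniformly within $N^{-2}$ of the Gaussian one. If $k_i$ sensors of group $i$ are attacked, their median then has error at most $3(k_i/M+N^{-2})$. Since $\sum k_i\le k$ and $n\le N$, line~1 has $\ell_1$ error at most $6/(N\beta)=1/2$.

On this event, $\del=\x-\tilde\x$ satisfies
\begin{align}\label{e:resid}
\del=\sum_lp(l)\mathbf a(l),\quad\sum_l\abs{p(l)}\le2L,\quad\norm{\del_0}_1\le1
\end{align}
for some signed weights $p$. For a set of leaves, let $p$ denote its total weight. For a node $c$, let $p(c)$ be the weight of the leaves that descend from it. Then $\del_j=\sum_cp(c)\ph(c)$ and $\sum_c\abs{p(c)}\le2L$, with both sums over level $j$.

Call a node of level $1,\dots,J$ \emph{lost} if $\abs{p(c)}>2t$ and every child $c'$ has $\abs{p(c')}\le t$. For a leaf, the second condition is vacuous. The constraint $\cX$ alone allows a lost weight of order $L$. The next lemma shows that the sensors reduce it to a constant, summed over all levels.

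\begin{lemma}\label{l:lost}
Under \eqref{e:resid}, $W\triangleq\sum_{c\ \mathrm{lost}}\abs{p(c)}\le4$.
\end{lemma}
\begin{proof}
The number $n_0$ of lost nodes is at most $JL/t\le\Lambda^6$, and $tn_0\le W/2$. Call a child of a lost node \emph{marked} if its subtree contains a lost node. Assign to each marked node a topmost lost node of its subtree. This map is injective, because the marked node is the child, on the path to its image, of the image's nearest lost proper ancestor. So there are at most $n_0$ marked nodes.

For a lost node $c$, let $\mathcal L_c$ consist of the leaves that descend from $c$ but from none of its marked children. These sets are disjoint. Each marked node has weight at most $t$ in absolute value, so
\begin{align}\label{e:half}
\sum_{c\ \mathrm{lost}}\abs{p(\mathcal L_c)}\ge W-tn_0\ge W/2.
\end{align}

We now bound the left side by testing $\del_0$ against a bounded vector. Let $\mathcal M$ be the set of lost or marked nodes, so $\abs{\mathcal M}\le2\Lambda^6$. Put $G(l)=\operatorname{sgn}p(\mathcal L_c)$ for $l\in\mathcal L_c$, and $G(l)=0$ for all other leaves. This value depends only on which members of $\mathcal M$ lie on the path to $l$. Write it as a function $\Gamma$ of that subset, and extend $\Gamma$ by zero to all other subsets of $\mathcal M$. Define
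\begin{align*}
\vv_{\omega,\chi}=\Gamma\big(\{c\in\mathcal M:c(\omega)\text{ is a prefix of }\chi\}\big).
\end{align*}
Then $\norm\vv_\infty\le1$.

Fix a leaf $l$. A node on its path always has a trace that is a prefix of $l(\omega)$. Any other node has this property for at most a fraction $\eta$ of the $\omega$. Hence $\abs{\ip{\vv}{\ph_0(l)}-G(l)}\le2\eta\abs{\mathcal M}$, and
\begin{align*}
\sum_{c\ \mathrm{lost}}\abs{p(\mathcal L_c)}&=\sum_lp(l)G(l)\\
&\le\ip{\vv}{\del_0}+4L\eta\abs{\mathcal M}\le1+8\Lambda^{-5}\le2.
\end{align*}
Together with \eqref{e:half}, this proves the lemma.
\end{proof}

\subsection{Results}
\begin{proposition}\label{p:small}
In the example, $r^*\le6$ for both $\norm\cdot_+$ and $\norm\cdot_2$.
\end{proposition}
\begin{proof}
Condition on a value of $\y$ for which \eqref{e:resid} holds. This fixes $\del$ and leaves $\oo_j=\del_j+\sigma_j\g_j$. For a node $c$ of level $1\le j<J$, put $v=\norm{P_c\del_{j+1}}_2$ and $d=qb^{j+1}$. Then
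\begin{align*}
S(c)-v^2=2\sigma_{j+1}\ip{P_c\del_{j+1}}{\g_{j+1}}+\sigma_{j+1}^2(X-d),
\end{align*}
where $X$ is $\chi^2$ with $d$ degrees of freedom. Except with probability $4\exp(-u)$, the inner product is at most $v\sqrt{2u}$ in absolute value and $\abs{X-d}\le2\sqrt{du}+2u$ \cite{lm}. Take $u=2b^j$. Level $j$ has at most $\exp(b^j)$ nodes. So with probability $1-o(1)$, all these nodes satisfy
\begin{align*}
\abs{S(c)-v^2}\le4\Lambda^{-34}v+4\Lambda^{-11}\le(tv+t^2)/100.
\end{align*}
On this event, $v\ge3t/4$ implies that $c$ is flagged, and a flagged node has $v\ge t/4$.

If $c$ has a child $c'$ with $\abs{p(c')}>t$, then (F1) and (F2) give
\begin{align*}
v\ge\abs{\ip{\ph(c')}{\del_{j+1}}}\ge t-2L\eta\ge3t/4.
\end{align*}
Thus every unflagged node, including every leaf, is lost or has $\abs{p(c)}\le2t$. If $c$ is flagged, (F2) shows that the absolute weights of its children sum to at least $t/4-2L\sqrt\eta\ge t/8$. So $\Pi_j$ has rank at most $16L/t\le16\Lambda^5$.

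The error in block $j\ge1$ is $(I-\Pi_j)\del_j-\sigma_j\Pi_j\g_j$. The first term has norm at most that of $\sum p(c)\ph(c)$ over the unflagged nodes of level $j$. By (F1), those with $\abs{p(c)}\le2t$ contribute a vector of squared norm at most $4Lt+4\eta L^2\le8\Lambda^{-3}$. Lemma~\ref{l:lost} covers the others. Hence
\begin{align*}
\sum_{j=1}^J\norm{(I-\Pi_j)\del_j}_2\le4+3\Lambda^{-1/2}.
\end{align*}

For the second term, $\Pi_j$ depends only on $\g_{j+1}$ and so is independent of $\g_j$. The expectation of $\sigma_j\norm{\Pi_j\g_j}_2$, restricted to the event that the rank bound holds, is at most $4\Lambda^{-31}$. By Markov's inequality, these terms sum to $o(1)$ with probability $1-o(1)$. Finally, block $0$ has error $\norm{\del_0}_2\le1$. The total error is at most $6$ with probability $1-o(1)$, uniformly over states and attacks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
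We apply Lemma~\ref{l:conf} to $\h=L\mathbf a(l)$, where $l$ is a uniformly random leaf.

On the channels of block $0$, the vector $H\h$ has $Mb^J$ nonzero entries, each equal to $\beta Lb^{-J}$. Given $l$, set $e_i=\sqrt{\log N}=120L$ on each of these channels independently with probability $b^{-J}/(10N)$. Let all other entries of $\e$ be zero. Then
\begin{align*}
\E\norm\e_0=k/10,\qquad\E[\exp(e_i^2)\,|\,l]\le2,
\end{align*}
and $\E[e_i|l]=(H\h)_i$ on block $0$. Given $l$, this part of $H\h-\e$ has independent, centered, uniformly subgaussian entries. It is therefore $C$-subgaussian. The rest of $H\h-\e$ has Euclidean norm $\beta'L\sqrt{MJ}\le1$.

Now consider $\Sigma^{-1/2}H\h$. Its block $0$ has Euclidean norm at most one. Given $l_{j-1}$, its block $j$ is a linear isometric image of $L\Lambda^{-16}\bm\psi(z_j)$ with $z_j$ uniform on $\mathcal Z_j$. By Lemma~\ref{l:code}, this block is $4\Lambda^{-2}$-subgaussian. Summing over at most $\Lambda$ blocks shows that $\Sigma^{-1/2}H\h$ is $C$-subgaussian.

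Lemma~\ref{l:conf} and \eqref{e:size} give $\Delta\ge c_0L\sqrt{J+1}$ for $\norm\cdot_2$ and $\Delta\ge c_0L(J+1)$ for $\norm\cdot_+$. Since $L$ is of order $\sqrt{\log m}$, Proposition~\ref{p:small} completes the proof.
\end{proof}

\section{Conclusion and Future Work}\label{s:conc}
Under the robust nullspace property, the $\ell_1$ estimator with a measurement prior can be made nearly optimal on every system by changing only its two confidence sets. The worst-case loss is of exact order $\log m/\sqrt{\log\log m}$ for Euclidean error and $(\log m)^{3/2}/\log\log m$ for general norms. The results are asymptotic, and the example requires very large $m$. Three questions are not settled here.
\begin{itemize}
\item The sets of Theorem~\ref{t:upper} come from a duality argument. We do not know when they can be computed efficiently.
\item The example uses a state constraint and a prediction that is hidden from the attacker. The worst-case loss may be smaller without either of these.
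\item Under the subspace property alone, the worst-case loss lies between the orders $m^{1/4}$ and $\sqrt{m\log m}$.
\end{itemize}

\end{document}
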